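# Bias of Observer-Based Composite Adaptive Deep Neural Networks under White-Noise Disturbances, and a Locally Consistent Adaptation Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite adaptive controllers based on deep neural networks (DNNs) identify an unknown drift by fitting the network to the output of a state-derivative observer, and a high observer gain $k_f$ is recommended. This paper asks what such a controller identifies when a plant with globally Lipschitz drift is forced by white noise of intensity $\sigma^2$. For frozen weights and bounded fourth moments, the mean prediction-error update tends, as $k_f\to\infty$, to a descent direction of a score-matching loss instead of the squared model error. The main result concerns set-point regulation with a DNN that has an adapted linear shortcut and a separate gain matrix for its outer weights. Without leakage, and under stated conditions on the scalar gains and the projection set, the root mean square model error along the trajectory is almost surely $\sigma(\sqrt{k_f/2}+O(1))$, while the prediction error is $O(\sigma)$ and the regulation error is $O(\sigma/\sqrt{k_f})$. The constants do not depend on the network size, the initial condition, or the gain matrix. For moving references and a constant gain without leakage or projection, an error floor is proved for the same architecture unless the weights diverge. A derivative-free law that filters the Jacobian is then developed. If the drift is a DNN with linearly independent Jacobian columns, the noise is nondegenerate, the reference is periodic, and the initial weight error and gain are small, then the weight error is $O(\sqrt{\log t/t})$ with any prescribed probability below one.

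## I. Introduction

Lyapunov-based DNN controllers update all layers of a network online from the tracking error [2]. To identify the plant as well as control it, Patil, Griffis, Makumi, and Dixon [1] add a prediction error to the update, in the spirit of composite adaptation [3]. The usual filtering construction does not separate the weights of a DNN from the data. Their prediction error is therefore the difference between the output $\hat f$ of a dynamic observer and the unfiltered network output. They prove ultimate boundedness for a disturbance-free plant and recommend high observer gains. They also attribute the smooth control input in their simulations to the averaging performed by the adaptation integrator. Observer-based prediction errors have since been combined with stored data [4], [5].

The averaging argument suggests that a zero-mean force independent of the state would be harmless under slow adaptation. However, $\hat f$ estimates the acceleration of the immediate past, and the network is evaluated at the present velocity, which that acceleration produced. For linear models, a related correlation is known to bias least squares with backward differences [6]. In [1], the biased model is also fed back, which changes the data from which the model is learned. To the author's knowledge, the outcome of this loop has not been determined.

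**Main Contributions.** The plant of [1] is considered with additive white noise and a globally Lipschitz drift.

1. For frozen weights and bounded fourth moments, the high-gain limit of the prediction-error update is identified (Theorem 1). It performs score matching, so its target is the backward drift of the diffusion.
2. For a DNN with a linear shortcut and a constant gain, without leakage or projection, either the weights diverge or the model error has an explicit floor at high observer gain (Theorem 2). This holds for any bounded smooth reference, however exciting.
3. For set-point regulation, the model error is determined to leading order (Theorem 3). The network reproduces the noise of its own observer, so its error *grows* like $\sqrt{k_f}$. The result is global and uses no time-scale separation. It requires a shortcut, a separate gain matrix for the outer weights, weak leakage, and conditions on the scalar gains and the projection set. For a DNN without a shortcut, the same estimate holds at stationary weights that satisfy a rank condition and a fourth-moment condition.
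4. A law that filters the Jacobian is developed. For a drift that the DNN represents exactly, a periodic reference, and a linear independence condition, it converges locally to the true weights with high probability, at any filter bandwidth and without knowledge of the noise covariance (Theorem 4).

These results do not contradict [1], whose plant has no disturbance. The Appendix discusses earlier work and the origin of the tools used here.

## II. Notation and Preliminaries

The Euclidean and Frobenius norms are denoted by $|\cdot|$. For a signal $y$, let
$$\langle y\rangle_T\triangleq\frac1T\int_0^Ty\,dt,\qquad \|y\|_T\triangleq\langle|y|^2\rangle_T^{1/2},\qquad \|y\|_{\rm rms}\triangleq\limsup_{T\to\infty}\|y\|_T .$$
The symbols $o(1)$, $O(1)$, $o(T)$, and $O(T)$ refer to $T\to\infty$ on a fixed sample path. The positive constants $c,C$ are deterministic and may change from line to line.

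A fully-connected DNN with input $X\in\mathbb R^{2n}$ and $\ell$ hidden layers is defined by
$$\Phi_0=V_0^\top\begin{bmatrix}X\\1\end{bmatrix},\qquad \Phi_j=V_j^\top\begin{bmatrix}\tanh\Phi_{j-1}\\1\end{bmatrix},\quad j=1,\dots,\ell. \tag{1}$$
The *plain* DNN is $\Phi=\Phi_\ell\in\mathbb R^n$. The DNN *with a shortcut* is $\Phi=\Phi_\ell+AX$, where $A$ is also adapted. The vector $\theta\in\mathbb R^p$ collects all weights, and $\Phi'\triangleq\partial\Phi/\partial\theta$. The *outer weights* $\theta_o$ are the entries of $V_\ell$ and $A$. Thus $\Phi=Y\theta_o$, where $Y\triangleq\partial\Phi/\partial\theta_o$ depends on $X$ and the inner weights. Since $\tanh$ and its derivatives are bounded, for $\theta$ in a bounded set,
$$|\Phi'|+|\partial_X\Phi'|+|\partial_X^2\Phi'|\le C(1+|X|),\qquad |\partial_\theta\Phi'|\le C(1+|X|)^2. \tag{2}$$

Three standard facts are used. First, by Young's convolution inequality,
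$$\dot y=-ky+w,\quad k>0\quad\Longrightarrow\quad k\|y\|_T\le\|w\|_T+o(1). \tag{3}$$
Second, a continuous local martingale $M$ with $M(0)=0$ and quadratic variation $[M]$ satisfies [7, Ch. IV]
$$\Pr\Big\{\sup_t\big(M-\tfrac\lambda2[M]\big)\ge s\Big\}\le \mathrm e^{-\lambda s},\qquad \lambda,s>0. \tag{4}$$
Hence, almost surely (a.s.), $|M|\le\epsilon[M]+O(1)$ for every $\epsilon>0$. In particular, $M(T)=o(T)$ along any sequence on which $[M](T)=O(T)$. Third, the state of a Hurwitz linear system driven by Brownian motion is a.s. $o(\sqrt T)$, and its time averages converge a.s. to the stationary Gaussian means.

## III. Problem Formulation and Control Design

Consider the system
$$dx=v\,dt,\qquad dv=\big(f(X)+g(X)u\big)dt+S\,dW, \tag{5}$$
where $X\triangleq(x,v)\in\mathbb R^{2n}$ is measured, $W$ is a standard Brownian motion, and $S$ is an unknown constant matrix. Let $\Sigma\triangleq SS^\top$ and $\sigma^2\triangleq\operatorname{tr}\Sigma$. The case $S=0$ is the plant of [1].

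**Assumption 1.** The unknown drift $f$ is globally Lipschitz with constant $L$. The known matrix $g$ has a right inverse $g^+$. The reference $x_d$ is twice continuously differentiable, and $x_d,\dot x_d,\ddot x_d$ are bounded. Initial conditions are deterministic.

### A. Control Development

Let $X_d\triangleq(x_d,\dot x_d)$, $e\triangleq x-x_d$, $r\triangleq\dot e+\alpha_1e$, and $z\triangleq(e,r)$. The controller of [1] is
$$u=g^+\big(\ddot x_d-(\alpha_1+k_r)r+(\alpha_1^2-1)e-\Phi(X,\hat\theta)\big),$$
with gains $\alpha_1,k_r>0$. In terms of the *model error* $\delta\triangleq\Phi(X,\hat\theta)-f(X)$, the closed loop is
$$\dot e=r-\alpha_1e,\qquad dr=-(\delta+e+k_rr)\,dt+S\,dW. \tag{6}$$

### B. Composite Adaptation Law

With $\tilde r\triangleq r-\hat r$ and $\alpha_2,k_f>0$, the observer of [1] is
$$\dot{\hat r}=gu-\ddot x_d+\alpha_1(r-\alpha_1e)+\hat f+\alpha_2\tilde r,\qquad d\hat f=k_f(d\tilde r+\alpha_2\tilde r\,dt)+\tilde r\,dt. \tag{7}$$
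From here on, $k\triangleq k_f\ge2$. Substituting (5) into (7) yields
$$d\hat f=\big(k(f-\hat f)+\tilde r\big)dt+kS\,dW. \tag{8}$$
The prediction error is $E\triangleq\hat f-\Phi(X,\hat\theta)$, and the adaptation law is
$$\dot{\hat\theta}=\operatorname{proj}\Big(\Gamma\big(-k_\theta\hat\theta+\Phi'^\top(r+\alpha_3E)\big)\Big), \tag{9}$$
where $\alpha_3>0$, and $k_\theta\ge0$ is the leakage gain. The projection onto a convex set satisfies [8, Lemma E.1]
$$(\hat\theta-\theta)^\top\Gamma^{-1}\operatorname{proj}(w)\le(\hat\theta-\theta)^\top\Gamma^{-1}w,\qquad \operatorname{proj}(w)^\top\Gamma^{-1}\operatorname{proj}(w)\le w^\top\Gamma^{-1}w$$
for every $\theta$ in the set. The gain $\Gamma\succ0$ is either constant or is the least-squares gain of [1]. For the latter, $\frac d{dt}\Gamma^{-1}=-\beta(t)\Gamma^{-1}+\Phi'^\top\Phi'$ with $\beta\ge0$, and the update stops at prescribed eigenvalue limits. In both cases
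$$\tfrac d{dt}\Gamma^{-1}\preceq\vartheta\,\Phi'^\top\Phi', \tag{10}$$
with $\vartheta=0$ and $\vartheta=1$, respectively.

Section IV concerns solutions defined on $[0,\infty)$. Global existence is automatic when the weights are frozen or projected onto a bounded set, since (6)–(8) then have linear growth.

**Definition 1.** A weight vector $\theta$ is *stationary* if, with $\hat\theta\equiv\theta$, $\langle\Phi'^\top(r+\alpha_3E)\rangle_T\to0$ a.s.

Stationary weights are the interior equilibria of the averaged form of (9) without leakage. They do not depend on $\Gamma$.

## IV. Bias Analysis

The noise component of the observer output is defined by
$$d\nu=-k\nu\,dt+kS\,dW,\quad\nu(0)=0,\qquad\text{so that}\qquad \|\nu\|_T\to N\triangleq\sigma\sqrt{k/2}\quad\text{a.s.} \tag{11}$$
The signal $\tilde r$ is of lower order. To see this, let $a$ be any constant vector, and set $h=\hat f-a$ and $m=h-k\tilde r$. By (7), $\dot m=(k\alpha_2+1)\tilde r$, and therefore
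$$\frac{d}{dt}\frac{|m|^2}{2(k\alpha_2+1)}=\tilde r^\top h-k|\tilde r|^2\le\frac{|h|^2-k^2|\tilde r|^2}{2k}.$$
Integrating yields
$$k\|\tilde r\|_T\le\|\hat f-a\|_T+o(1). \tag{12}$$

### A. The Loss Behind the Prediction Error

The following lemma computes the correlation between the observer error and a function of the present state.

**Lemma 1.** Let Assumption 1 hold, and let $T\to\infty$ along a sequence on which $\|\delta\|_T\le B$. Let either (i) $\psi(X)=v$, or (ii) $\hat\theta\equiv\theta$, $\psi$ be a column of $\Phi'(\cdot,\theta)$, and $\langle|X|^4\rangle_T\le B$ on the sequence. Then, a.s.,
$$\big|\langle\psi^\top(\hat f-f)\rangle_T-\langle\operatorname{tr}(\Sigma\,\partial_v\psi)\rangle_T\big|\le Ck^{-1/2}+o(1),$$
where $C$ does not depend on $k$. In case (i), $C$ does not depend on the network or on the adaptation law.

*Proof.* By Itô's formula and (6),
$$d\tfrac12|z|^2=\big(-\alpha_1|e|^2-k_r|r|^2-r^\top\delta+\tfrac12\sigma^2\big)dt+r^\top S\,dW.$$
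Young's inequality and (4) give $|z(T)|^2/T+\|z\|_T^2\le C+o(1)$ on the sequence. The same bound then holds for $X$. The drift $a_v\triangleq\ddot x_d-\alpha_1\dot e-\delta-e-k_rr$ of $v$ satisfies $\|a_v\|_T\le C+o(1)$.

The path $\bar X\triangleq(x,v-\nu/k)$ is differentiable with derivative $(v,a_v+\nu)$. Hence $\|\frac d{dt}f(\bar X)\|_T\le C\sqrt k+o(1)$. Moreover, $|f(X)-f(\bar X)|\le L|\nu|/k$. By (8) and (11), $b\triangleq\hat f-\nu-f(\bar X)$ satisfies
$$\dot b=-kb+k\big(f(X)-f(\bar X)\big)+\tilde r-\tfrac d{dt}f(\bar X).$$
Applying (3), and (12) with $a=0$, gives $k\|b\|_T\le C\sqrt k+\|b\|_T/k+o(1)$. Since $k\ge2$,
$$\|\hat f-f(X)-\nu\|_T\le Ck^{-1/2}+o(1). \tag{13}$$

Write $d\psi(X)=\psi_1dt+\partial_v\psi\,S\,dW$. In case (i), $\psi_1=a_v$. In case (ii), $|a_v|\le C(1+|X|)$, so $|\psi_1|\le C(1+|X|)^2$ by (2). In both cases $\|\psi\|_T+\|\psi_1\|_T\le C+o(1)$. By Itô's formula,
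$$d(\psi^\top\nu)=\big(\psi_1^\top\nu-k\psi^\top\nu+k\operatorname{tr}(\Sigma\,\partial_v\psi)\big)dt+dM.$$
On the sequence, $[M](T)=O(T)$ by the Cauchy–Schwarz inequality, and $\psi^\top\nu(T)=O(\sqrt T)\,o(\sqrt T)$. Therefore,
$$\langle\psi^\top\nu\rangle_T=\langle\operatorname{tr}(\Sigma\,\partial_v\psi)\rangle_T+\langle\psi_1^\top\nu\rangle_T/k+o(1).$$
The second term on the right is at most $CN/k+o(1)$ in magnitude. Combining this with (13) proves the claim. ∎

With frozen weights, $X$ does not depend on $k$, which allows the following statement.

**Theorem 1.** Let Assumption 1 hold, let $\hat\theta\equiv\theta$, and suppose that $\limsup_T\langle|X|^4\rangle_T<B$ a.s. Then, a.s.,
$$\limsup_{T\to\infty}\big|\langle\Phi'^\top E+\nabla_\theta\mathcal L(X,\theta)\rangle_T\big|\le Ck^{-1/2},\qquad \mathcal L\triangleq\tfrac12|f-\Phi|^2-\operatorname{tr}(\Sigma\,\partial_v\Phi),$$
where $C$ does not depend on $k$.

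*Proof.* Since $|\delta|\le C(1+|X|)$, Lemma 1(ii) applies to each column of $\Phi'$. The claim follows from $\Phi'^\top E=\Phi'^\top(f-\Phi)+\Phi'^\top(\hat f-f)$. ∎

**Remark 1.** Suppose the long-run distribution of $X$ has a smooth, positive, rapidly decaying density $\pi$. Integration by parts shows that the $\pi$-mean of $\mathcal L$ equals that of $\frac12|\Phi-(f-\Sigma\nabla_v\log\pi)|^2$, up to a term independent of $\Phi$. Thus $\mathcal L$ is a score-matching loss [9], and its target is the backward drift of the diffusion [10].

The correction need not vanish with the noise. For a constant reference, $\delta=0$, and $\Sigma$ a positive multiple of the identity, $\pi$ is Gaussian and the target is $f+2(\alpha_1+k_r)v$ at every noise level. Learning this term adds damping, which in turn changes $\pi$. Section IV-C determines the outcome.

### B. Arbitrary Reference Trajectories

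The extra term in $\mathcal L$ cannot be removed by exciting the system.

**Theorem 2.** Let Assumption 1 hold, let the DNN have a shortcut, and let $\bar v>0$ bound $|\dot x_d|$. Suppose that either

(a) all weights follow (9) with a constant $\Gamma\succ0$, $k_\theta=0$, and no projection, or

(b) the weights are frozen at a stationary value.

Then, a.s., either $\limsup_T|\hat\theta(T)|/T>0$ or
$$\liminf_{T\to\infty}\|\delta\|_T\ \ge\ \frac{\sigma^2}{2\bar v\,\big(1+1/(\alpha_3k_r)\big)}-\frac C{\sqrt{k_f}}, \tag{14}$$
where $C$ does not depend on $k_f$, $\Gamma$, the network, or the initial condition.

*Proof.* Let $w\in\mathbb R^p$ be the direction that changes $A$ by $[0\ \ I]$, so that $\Phi'w=v$. In case (a), $w^\top\Gamma^{-1}\dot{\hat\theta}=v^\top(r+\alpha_3E)$. Hence, in both cases, $\hat\theta(T)=o(T)$ implies
$$\alpha_3^{-1}\langle v^\top r\rangle_T+\langle v^\top(\hat f-f)\rangle_T-\langle v^\top\delta\rangle_T\to0. \tag{15}$$
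Let $B$ be the first term on the right of (14), and let $\delta_*\triangleq\liminf_T\|\delta\|_T$. It suffices to consider $\delta_*<B$. Take a sequence on which $\|\delta\|_T\to\delta_*$. The three terms of (15) are bounded in turn.

By Lemma 1(i), $\langle v^\top(\hat f-f)\rangle_T\ge\sigma^2-Ck^{-1/2}-o(1)$.

Next, (6) gives
$$d\tfrac12\big(|\dot e|^2+(1+\alpha_1k_r)|e|^2\big)=\big(-(\alpha_1+k_r)|\dot e|^2-\dot e^\top\delta+\tfrac12\sigma^2\big)dt+\dot e^\top S\,dW.$$
By (4), $\langle\dot e^\top\delta\rangle_T\le\sigma^2/2+o(1)$. Since $v=\dot e+\dot x_d$, it follows that $\langle v^\top\delta\rangle_T\le\sigma^2/2+\bar v\delta_*+o(1)$.

Finally, $v^\top r=\dot x_d^\top r+|\dot e|^2+\frac{\alpha_1}2\frac d{dt}|e|^2$, so $\langle v^\top r\rangle_T\ge\langle\dot x_d^\top r\rangle_T-o(1)$. Split $z=z_\delta+z_W$, where $z_\delta$ is the response of (6) to $\delta$ from rest. The inequality $\frac d{dt}\frac12|z_\delta|^2\le-k_r|r_\delta|^2-r_\delta^\top\delta$ gives $k_r\|r_\delta\|_T\le\|\delta\|_T$. The variable $\langle\dot x_d^\top r_W\rangle_T$ is Gaussian with mean and variance of order $1/T$. It tends to zero a.s. along the integers by the Borel–Cantelli lemma, and along the reals because $r_W(T)=o(\sqrt T)$. Thus $\langle v^\top r\rangle_T\ge-\bar v\delta_*/k_r-o(1)$.

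Substituting the three bounds into (15) yields
$$\bar v\delta_*\big(1+1/(\alpha_3k_r)\big)\ge\sigma^2/2-Ck^{-1/2},$$
which is (14). ∎

### C. Set-Point Regulation

Let $x_d$ be constant, and define
$$a\triangleq f(X_d),\qquad h\triangleq\hat f-a,\qquad q\triangleq r-h/k,\qquad y\triangleq\Phi(X,\hat\theta)-a-kr.$$
Both the drift and the noise cancel when (8), divided by $k$, is subtracted from (6). As a result, $q$ is differentiable and
$$\dot q=E-e-k_rr-\tilde r/k,\qquad y=-E-kq. \tag{16}$$
Because $r$ is an affine function of $X$, a DNN with a shortcut has outer weights $\theta^\circ$ such that
$$Y\theta^\circ=a+kr\qquad\text{for all inner weights.} \tag{17}$$
They are given by $A=k[\alpha_1I\ \ I]$ and the output bias $a-k\alpha_1x_d$, with all other entries zero. The vector $\theta^\circ$ encodes a high-gain feedback and depends on the plant only through $f(X_d)$. The following lemma shows that it can take the place of the ideal weights in a Lyapunov analysis.

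**Lemma 2.** Let $\alpha_3\ge\frac12$ and $\rho\triangleq E+r/\alpha_3$. There are $c,C,k_0$, depending only on $\alpha_1$ and $k_r$, such that for $k\ge k_0$ and any evolution of the weights,
$$\frac k2\frac d{dt}\big(|q|^2+|e|^2\big)+y^\top\rho+\frac{k_r}{6k}|y|^2\le-\frac12|E|^2-ck|z|^2+\frac Ck\big(|h|^2+|\tilde r|^2\big). \tag{18}$$

*Proof.* Let $\kappa\triangleq k_r+1/\alpha_3\in[k_r,k_r+2]$. By (16) and $r=q+h/k$,
$$\begin{aligned}
\tfrac k2\tfrac d{dt}|q|^2&=kq^\top E-kq^\top e-kk_rq^\top r-q^\top\tilde r,\\
\tfrac k2\tfrac d{dt}|e|^2&=kq^\top e+e^\top h-k\alpha_1|e|^2,\\
y^\top\rho&=-|E|^2-kq^\top E-(E+kq)^\top r/\alpha_3 .
\end{aligned}$$
The sum of these three lines is
$$-|E|^2-k\kappa|r|^2-k\alpha_1|e|^2+(\kappa r+e)^\top h-E^\top r/\alpha_3-r^\top\tilde r+h^\top\tilde r/k.$$
Since $y=h-E-kr$,
$$\tfrac{k_r}{6k}|y|^2\le\tfrac{k_r}{2k}\big(|h|^2+|E|^2\big)+\tfrac{kk_r}2|r|^2 .$$
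By Young's inequality,
$$\begin{aligned}
|E||r|/\alpha_3&\le\tfrac14|E|^2+4|r|^2,\\
|r|\big(\kappa|h|+|\tilde r|\big)&\le\tfrac{kk_r}8|r|^2+\tfrac Ck\big(|h|^2+|\tilde r|^2\big),\\
|e||h|&\le\tfrac{k\alpha_1}2|e|^2+\tfrac Ck|h|^2 .
\end{aligned}$$
Thus (18) holds for $k\ge\max\{2k_r,32/k_r\}$ with $c=\min\{k_r/4,\alpha_1/2\}$. ∎

Two settings are considered. The first treats the running adaptation law, and the second treats the plain DNN.

**Assumption 2.** The DNN has a shortcut. The outer weights follow (9) and (10) with their own gain matrix and with $Y$ in place of $\Phi'$. Their projection set, if one is used, contains $\theta^\circ$. Either $\vartheta=0$ or $\alpha_3k_r\ge3k_f$. The inner weights follow any continuous nonanticipative rule, such as (9) with another gain matrix. In this setting, let $\eta\triangleq k_\theta|\theta^\circ|^2/(4\alpha_3)$.

**Assumption 3.** The DNN is plain, and its weights are frozen at a stationary value. The matrix $D(X)\triangleq\partial\Phi/\partial\Phi_0$ has a right inverse $D^+$ at $X_d$, and $\limsup_T\langle|z|^4\rangle_T\le m_4$ a.s. In this setting, let $\eta\triangleq2k_f^2\Lambda^2m_4$, where $\Lambda$ satisfies $|D(X)D^+-I|\le\Lambda|z|$ for all $X$.

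The constant $\Lambda$ is finite because $D$ is globally Lipschitz. The main result can now be stated.

**Theorem 3.** Let Assumption 1 hold with a constant $x_d$ and $\alpha_3\ge\frac12$, and let either Assumption 2 or Assumption 3 hold. Set $\bar\sigma^2\triangleq\sigma^2+\eta$. There are $C$ and $k_0$, depending only on $\alpha_1$, $k_r$, and $L$, such that for $k_f\ge k_0$, a.s.,
$$\|E\|_{\rm rms}\le C\bar\sigma,\qquad \|z\|_{\rm rms}\le\frac{C\bar\sigma}{\sqrt{k_f}},\qquad \|\delta-\nu\|_{\rm rms}\le C\bar\sigma. \tag{19}$$
In particular,
$$\limsup_{T\to\infty}\Big|\,\|\Phi(X,\hat\theta)-f(X)\|_T-\sigma\sqrt{k_f/2}\,\Big|\le C\bar\sigma. \tag{20}$$

*Proof.* The first step is to show that, in both settings,
$$\tfrac14\|E\|_T^2+\tfrac{ck}2\|z\|_T^2\le\tfrac Ck\|h\|_T^2+\eta+o(1). \tag{21}$$

Under Assumption 2, let $U\triangleq\frac12(\hat\theta_o-\theta^\circ)^\top\Gamma^{-1}(\hat\theta_o-\theta^\circ)$. By (17), $Y(\hat\theta_o-\theta^\circ)=y$ however the inner weights move. The projection property, (10), and the inequality $-(\hat\theta_o-\theta^\circ)^\top\hat\theta_o\le|\theta^\circ|^2/4$ give
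$$\frac{\dot U}{\alpha_3}\le y^\top\rho+\frac{\vartheta}{2\alpha_3}|y|^2+\eta\le y^\top\rho+\frac{k_r}{6k}|y|^2+\eta .$$
Hence the nonnegative function $U/\alpha_3+\frac k2(|q|^2+|e|^2)$ has derivative at most $\eta$ plus the right side of (18). Averaging over $[0,T]$ and using (12) yields (21).

Under Assumption 3, scaling the output layer and shifting its bias gives a constant direction $w_1$ with $\Phi'w_1=\Phi-a$. Perturbing $V_0$ so that $\Phi_0$ changes by the affine function $D^+r$ gives a constant direction $w_2$ with $\Phi'w_2=D(X)D^+r$. By stationarity, $\langle(\Phi'(w_1-kw_2))^\top\rho\rangle_T\to0$. Since $y=\Phi'(w_1-kw_2)+k(D(X)D^+-I)r$,
$$-\langle y^\top\rho\rangle_T\le k\Lambda\big\langle|z|^2(|E|+2|r|)\big\rangle_T+o(1)\le\tfrac14\|E\|_T^2+\|r\|_T^2+\eta+o(1).$$
Averaging (18) and using (12) yields (21) for $k\ge2/c$.

It remains to bound $h$. By (8) and (11), $b\triangleq h-\nu$ satisfies $\dot b=-kb+k(f-a)+\tilde r$. Also, $|f-a|\le L(\alpha_1+2)|z|$. Applying (3), (12), and then (21) gives
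$$\|b\|_T\le C\|z\|_T+\|h\|_T/k^2+o(1)\le\tfrac Ck\|h\|_T+C\sqrt{\eta/k}+o(1). \tag{22}$$
Since $\|h\|_T\le N+\|b\|_T+o(1)$, enlarging $k_0$ gives $\|h\|_{\rm rms}\le C\sqrt k\,\bar\sigma$. The first two bounds in (19) now follow from (21), and (22) gives $\|b\|_{\rm rms}\le C\bar\sigma/\sqrt k$. The third bound follows from the identity
$$\delta-\nu=b-(f-a)-E.$$
Finally, (20) follows from (11). ∎

**Remark 2.** The estimate (20) is informative when $\eta$ is small compared with $k_f\sigma^2$. Under Assumption 2 without leakage, $\eta=0$. The model error then equals the observer noise up to a relative error of order $k_f^{-1/2}$, for every $\sigma>0$ and every gain matrix, so slower adaptation removes none of it. Meanwhile, the two errors available to the designer look favorable. By (19), $\|E\|_{\rm rms}$ stays bounded and $\|z\|_{\rm rms}$ tends to zero as $k_f$ increases. With an exact model, the first would grow like $N$ and the second would not decrease. Both gain sets simulated in [1] satisfy $\alpha_3k_r\ge3k_f$, although no claim is made that they satisfy $k_f\ge k_0$.

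**Remark 3.** Under Assumption 3, $\eta\le\sigma^2$ for small noise, provided that $\Lambda$ stays bounded and $m_4=O(\sigma^4)$. If $\Phi(\cdot,\theta^*)=f$, then the loop frozen at $\theta^*$ is Gaussian, so $m_4\le C\sigma^4$, and $\delta=0$ contradicts (20) for large $k_f$. Therefore, exact weights of a plain DNN that satisfy the rank condition are not stationary when $k_f$ is large and $\sigma>0$ is sufficiently small.

The error in (20) could in principle come from weights that follow the noise rapidly. The following corollary shows that, under slow adaptation, it is an error in the slope of the identified map, and the size of this slope error does not shrink with the noise.

**Corollary 1.** In Theorem 3, let $\sigma>0$ and $\eta\le\sigma^2$. Suppose that the offset $\delta_0(t)\triangleq\Phi(X_d,\hat\theta(t))-f(X_d)$ is absolutely continuous with $\limsup_T\langle|\dot\delta_0|\rangle_T\le k_fN/8$. Then, after enlarging $k_0$, a.s.,
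$$\liminf_{T\to\infty}\frac{\|\delta-\delta_0\|_T}{\|X-X_d\|_T}\ge c\,k_f,$$
where $c$ and $k_0$ depend only on $\alpha_1$, $k_r$, and $L$.

*Proof.* Let $\Delta$ denote the increment over a time $1/k$. In steady state, $\Delta\nu$ is centered Gaussian with $\mathbb E|\Delta\nu|^2=2(1-\mathrm e^{-1})N^2$ and $\mathbb E|\Delta\nu|^4\le3(\mathbb E|\Delta\nu|^2)^2$. Hölder's inequality gives $\mathbb E|\Delta\nu|\ge(\mathbb E|\Delta\nu|^2/3)^{1/2}\ge5N/8$. Also, $\langle|\Delta\delta_0|\rangle_T\le N/8+o(1)$. Therefore,
$$2\liminf_T\|\nu-\delta_0\|_T\ge\liminf_T\langle|\Delta(\nu-\delta_0)|\rangle_T\ge N/2 .$$
By (19), $\liminf_T\|\delta-\delta_0\|_T\ge N/4-C\sigma\ge N/8$ for large $k$, while $\|X-X_d\|_{\rm rms}\le C\sigma/\sqrt k$. ∎

The condition on $\delta_0$ holds for frozen weights. It also holds for all sufficiently small $\gamma$ if every block of weights follows (9), is projected onto a fixed bounded set, and has $\Gamma\preceq\gamma I$. Indeed, (2), (19), and the second projection property then give $\limsup_T\langle|\dot{\hat\theta}|\rangle_T\le C'\gamma$, with $C'$ independent of $\gamma$.

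## V. Filtered-Jacobian Adaptation and Stability Analysis

The bias arises because a past increment of $W$ is multiplied by the present Jacobian. The following design reverses this order. For any $k_z>0$ and $p_0>0$, let
$$\dot Z=k_z\big(\Phi'(X,\hat\theta)-Z\big),\quad Z(0)=0,\qquad \dot P=Z^\top Z,\quad P(0)=p_0I, \tag{23}$$
and define $Q\triangleq P+Z^\top Z/k_z$ and $K\triangleq Q^{-1}Z^\top$. The weights are generated by
$$\hat\theta=\xi+Kr,\qquad \dot\xi=K(k_rr+e)-\dot Kr. \tag{24}$$
Here $\dot K=Q^{-1}(\dot Z^\top-\dot QK)$ is available from (23). The law is thus an ordinary differential equation driven by the measured state, and it uses no observer, acceleration, or knowledge of $S$. Since $K$ is continuously differentiable, (6) gives the exact Itô equation
$$d\hat\theta=K(-\delta\,dt+S\,dW). \tag{25}$$

**Assumption 4.** The drift is $f=\Phi(\cdot,\theta^*)$ for some $\theta^*$, and $x_d$ is periodic or constant. Either (a) $\Sigma\succ0$ and the columns of $\Phi'(\cdot,\theta^*)$ are linearly independent functions on $\mathbb R^{2n}$, or (b) the columns of $\Phi'(X_d(\cdot),\theta^*)$ are linearly independent functions of time.

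For the plain DNN, the independence in (a) holds exactly when no hidden neuron has zero incoming or zero outgoing weights, and no two neurons in a layer have the same incoming weights and bias up to sign [11, Theorem 1.3]. It therefore holds for almost every $\theta^*$. Case (a) includes set-point regulation.

Let $\tilde\theta\triangleq\theta^*-\hat\theta$ and $J\triangleq\Phi'(X,\hat\theta)$. By Taylor's theorem and (2), for $|\tilde\theta|\le1$,
$$-\delta=J\tilde\theta+R,\qquad |R|\le C(1+|X|)^2|\tilde\theta|^2 .$$
Consider the Lyapunov function $\mathcal V\triangleq\tilde\theta^\top Q\tilde\theta$. The second term of $Q$ is chosen so that $\dot Q=J^\top Z+Z^\top J-Z^\top Z$. This cancels the indefinite product of $Z$ and $J$ in the differential of $\mathcal V$. Specifically, Itô's formula and (25) give
$$d\mathcal V=\big(-|Z\tilde\theta|^2-2R^\top Z\tilde\theta+\operatorname{tr}(\Sigma ZQ^{-1}Z^\top)\big)dt+dM,\qquad dM=-2(Z\tilde\theta)^\top S\,dW. \tag{26}$$

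**Theorem 4.** Let Assumptions 1 and 4 hold, and let $\alpha_1,k_r,k_z>0$ be arbitrary. There are $\varrho,\mu>0$ with the following property. For every $X(0)$ and $\epsilon\in(0,1)$ there is $\tau_0$ such that, if $p_0=2\mu\tau$ with $\tau\ge\tau_0$ and $|\tilde\theta(0)|\le\varrho/6$, then with probability at least $1-\epsilon$ the solution of (6), (23), (24) exists for all time,
$$|\tilde\theta(t)|^2\le\frac{\varrho^2}4\,\frac{1+\log(1+t/\tau)}{1+t/\tau}\qquad\text{for all }t\ge0, \tag{27}$$
and $\|\delta\|_{\rm rms}=0$.

*Proof.* In this proof, $C$ does not depend on $\varrho$, $\tau$, $\epsilon$, or $X(0)$, and $\varrho\le1$.

*Excitation of the ideal loop.* Let $X^*$ be the state obtained from (6) with $\delta=0$ and with the same $W$ and $X(0)$. Let $J^*\triangleq\Phi'(X^*,\theta^*)$, and let $Z^*$ be its filtered version as in (23). These signals approach periodically stationary versions exponentially fast. The integrals of those versions over successive periods form ergodic sequences, since they are shift-equivariant functions of independent Brownian increments. Hence $\langle(1+|X^*|)^4\rangle_T$ converges a.s. to a finite constant. Likewise, $\langle Z^{*\top}Z^*\rangle_T$ converges a.s. to a deterministic matrix $G$. Neither limit depends on $X(0)$.

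If $w^\top Gw=0$, then in steady state $Z^*w$ vanishes identically, and so does $J^*w=Z^*w+\dot Z^*w/k_z$. Thus $\Phi'(\cdot,\theta^*)w$ vanishes on the support of the steady-state Gaussian vector $X^*(t)$ for every $t$. This support contains $X_d(t)$, and it equals $\mathbb R^{2n}$ when $\Sigma\succ0$. Assumption 4 gives $w=0$, so $G\succ0$.

Set $\mu\triangleq\lambda_{\min}(G)/5$. There is a deterministic $t_1>0$ such that, with probability at least $1-\epsilon/2$, for all $t\ge0$,
$$\int_0^tZ^{*\top}Z^*\succeq4\mu(t-t_1)I,\qquad\int_0^t(1+|X^*|)^4\le C(t+t_1). \tag{28}$$

*Excitation of the actual loop.* Let $H(t)\triangleq1+\log(1+t/\tau)$ and $\bar{\mathcal V}\triangleq\mu\tau\varrho^2/4$. Let $\bar t$ be the first time at which $|\tilde\theta|=\varrho$ or $\mathcal V=\bar{\mathcal V}H$. Since $\mathcal V(0)=2\mu\tau|\tilde\theta(0)|^2\le\bar{\mathcal V}/4$, this time is positive. The solution cannot escape before $\bar t$, because (6) has linear growth while the weights are bounded.

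Suppose that (28) holds and $t\le\bar t$. The difference $X-X^*$ is the response of a Hurwitz system to $\delta$ from rest, and $|\delta|\le C\varrho(1+|X|)$. Therefore,
$$\|X-X^*\|_{L^4(0,t)}\le C\varrho\,\big\|1+|X|\big\|_{L^4(0,t)} .$$
For small $\varrho$, this inequality and (28) give
$$\int_0^t(1+|X|)^4\le C(t+t_1),\qquad\int_0^t|X-X^*|^4\le C\varrho^4(t+t_1). \tag{29}$$
By (2), $|J-J^*|\le C\varrho(1+|X|)^2+C(1+|X|+|X^*|)|X-X^*|$. The filter does not increase the $L^2$ norm, so after decreasing $\varrho$,
$$\int_0^t|Z-Z^*|^2\le\int_0^t|J-J^*|^2\le C\varrho^2(t+t_1)\le\mu(t+t_1).$$
For a unit vector $w$, $|Zw|^2\ge\frac12|Z^*w|^2-|Z-Z^*|^2$. Hence $\int_0^tZ^\top Z\succeq\mu(t-3t_1)I$. Also, $\int_0^t|Z|^2\le\int_0^t|J|^2\le C(t+t_1)$. For $\tau\ge3t_1$, it follows that
$$\mu(t+\tau)I\preceq P(t)\preceq C(t+\tau)I. \tag{30}$$
Since $Q\succeq P$ and $\mathcal V\le\bar{\mathcal V}H$, the bound (27) holds for $t\le\bar t$. In particular, $|\tilde\theta|\le\varrho/2$ on this interval.

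*Extension to all time.* The trace in (26) is at most $\sigma^2\frac d{dt}\log\det P$, and by (30) its integral is at most $C\sigma^2H(t)$. Moreover, $d[M]\le4\sigma^2|Z\tilde\theta|^2dt$. Applying (4) to $M$ stopped at $\bar t$ shows that, with probability at least $1-\epsilon/2$,
$$M(t)\le\tfrac12\int_0^t|Z\tilde\theta|^2+4\sigma^2\log(2/\epsilon)\qquad\text{for all }t\le\bar t .$$
On the intersection of the two events, (26) and Young's inequality yield
$$\mathcal V(t)\le\frac{\bar{\mathcal V}}4+2\int_0^t|R|^2+\sigma^2\big(CH(t)+4\log(2/\epsilon)\big). \tag{31}$$
The function $\omega\triangleq H^2/(1+t/\tau)^2$ is nonincreasing, with $\omega(0)=1$ and $\int_0^\infty\omega=5\tau$. By (27), (29), and integration by parts,
$$2\int_0^t|R|^2\le C\varrho^4\int_0^t(1+|X|)^4\omega\le C\varrho^4(t_1+5\tau)\le C\varrho^4\tau .$$
Fix $\varrho$ small enough that this is at most $\bar{\mathcal V}/4$. Then choose $\tau_0\ge3t_1$ so that the last term of (31) is at most $\bar{\mathcal V}H/4$ for $\tau\ge\tau_0$. It follows that $\mathcal V\le\frac34\bar{\mathcal V}H$ up to $\bar t$. Neither condition defining $\bar t$ can be reached, so $\bar t=\infty$.

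Finally, $|\delta|\le C|\tilde\theta|(1+|X|)$, together with (27) and (29), gives $\|\delta\|_{\rm rms}=0$. ∎

**Remark 4.** Filtering both factors, as in the classical construction [3], only halves the correlation responsible for the bias. In the setting of Theorem 1, take $k_z=k$ in (23). Averaging
$$d(Z^\top\nu)=k(\Phi'-2Z)^\top\nu\,dt+kZ^\top S\,dW$$
gives $\langle Z^\top\nu\rangle_T=\frac12\langle\Phi'^\top\nu\rangle_T+o(1)$. In (25), the Jacobian is filtered and the noise is not.

## VI. Conclusion

Under white-noise forcing, an observer-based prediction error rewards a network for reading the recent disturbance from the present velocity. In set-point regulation, under the conditions of Theorem 3, the model error reproduces the observer noise and grows with the observer gain, while the measured errors remain small. Under the conditions of Theorem 2, a floor on the model error remains for moving references. Filtering the Jacobian removes the correlation and, under Assumption 4, yields local convergence to the true weights at any filter bandwidth.

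## VII. Limitations and Scope for Future Work

The running-weight statement of Theorem 3 uses a shortcut and a separate gain matrix for the outer weights, whereas [1] uses one gain matrix for all layers and simulates plain networks. For plain networks, only stationary weights are treated, and their existence is not asserted. Strong leakage, or a projection set that excludes $\theta^\circ$, can prevent the behavior in (20).

The results of Section IV describe long-run averages. They do not estimate the onset time, which may be long for weak noise or slow adaptation. The floor in Theorem 2 is not claimed to be sharp.

Theorem 4 is local and assumes that the DNN represents the drift exactly. Its gain decays, so it is not designed to follow a changing plant. Measurement noise, colored disturbances, and reconstruction errors are not considered, and no simulations are reported. A global version of Theorem 3 for the plain DNN, and a version of Theorem 4 with forgetting, are natural next steps.

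## References

[1] O. S. Patil, E. J. Griffis, W. A. Makumi, and W. E. Dixon, "Simultaneous online system identification and control using composite adaptive Lyapunov-based deep neural networks," arXiv:2311.13056.

[2] O. S. Patil, D. M. Le, M. L. Greene, and W. E. Dixon, "Lyapunov-derived control and adaptive update laws for inner and outer layer weights of a deep neural network," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[3] J.-J. E. Slotine and W. Li, "Composite adaptive control of robot manipulators," *Automatica*, vol. 25, 1989.

[4] R. G. Hart, O. S. Patil, Z. I. Bell, and W. E. Dixon, "System identification and control using Lyapunov-based deep neural networks without persistent excitation: A concurrent learning approach," arXiv:2505.10678.

[5] O. S. Patil, "Neural ODEs meet concurrent learning: Stable online learning with Lyapunov guarantees," arXiv:2609.32289.

[6] T. Söderström, H. Fan, B. Carlsson, and S. Bigi, "Least squares parameter estimation of continuous-time ARX models from discrete-time data," *IEEE Trans. Autom. Control*, vol. 42, 1997.

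[7] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[8] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[9] A. Hyvärinen, "Estimation of non-normalized statistical models by score matching," *J. Mach. Learn. Res.*, vol. 6, 2005.

[10] U. G. Haussmann and E. Pardoux, "Time reversal of diffusions," *Ann. Probab.*, vol. 14, 1986.

[11] P. Grohs and M. Trödler, "Full rank and stable sampling of tanh networks," arXiv:2611.25867.

[12] T. E. Duncan, P. Mandl, and B. Pasik-Duncan, "On least squares estimation in continuous time linear stochastic systems," *Kybernetika*, vol. 28, 1992.

[13] U. Forssell and L. Ljung, "Closed-loop identification revisited," *Automatica*, vol. 35, 1999.

[14] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[15] X.-Q. Dao and N.-B. Le, "Actuator-lag-aligned composite learning for adaptive quadrotor control under a rotor-command activity budget," arXiv:2611.36724.

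[16] O. S. Patil, "Adaptive control as an information gradient flow: Excitation, constraints, energy, and stochastic learning," arXiv:2610.04822.

[17] J. Sirignano and K. Spiliopoulos, "Stochastic gradient descent in continuous time," *SIAM J. Financial Math.*, vol. 8, 2017.

[18] A. Abdulle, G. Garegnani, G. A. Pavliotis, A. M. Stuart, and A. Zanoni, "Drift estimation of multiscale diffusions based on filtered data," *Found. Comput. Math.*, vol. 23, 2023.

[19] M. Hirsch and A. Zanoni, "Stochastic gradient descent in continuous time for drift identification in multiscale diffusions," arXiv:2409.12935.

[20] D. Seo and M. R. Akella, "High-performance spacecraft adaptive attitude-tracking control through attracting-manifold design," *J. Guid. Control Dyn.*, vol. 31, 2008.

[21] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

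[22] L. Zhang, B. Wahlberg, and S. Zhang, "Stochastic adaptive control for systems with nonlinear parameterization: Almost sure stability and tracking," arXiv:2604.06980.

## Appendix: Related Work

### A. On Bias in Closed-Loop Identification

For linear continuous-time models, least squares is biased by the choice of derivative approximation [6] and by colored noise [12]. Theorem 1 is a nonlinear counterpart of the first effect, and its interpretation comes from [9], [10]. It is also classical that closed-loop data can reveal the controller instead of the plant [13], and that disturbances cause parameter drift in tracking-error laws [14]. On the basis of simulation data, [15] describes composite learners as high-gain compensators.

Theorem 3 differs from these results in giving a two-sided, almost sure estimate for the full nonlinear adaptive loop. Its disturbance is white, which is the case in which Itô least squares has no such bias [12]. The proof applies the usual Lyapunov cancellation of adaptive control, centered at the weights $\theta^\circ$ in (17), which do not represent the plant.

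### B. On Consistent Online Drift Estimation

The guarantees for observer-based DNN identification in [1], [4] are ultimate bounds. The recent stochastic treatment of adaptation in [16] considers Langevin noise in the weights. Consistent estimators written as Itô integrals are studied in [12], [17], and a discrete-time adaptive result for nonlinear parameterizations is given in [22].

The use of filtered data in only one factor of a drift estimator is due to [18]. Its online form [19] is the closest antecedent of (25). The convergence proof in [19] concerns an uncontrolled scalar diffusion on a torus with one linear parameter, and it assumes that the filtered and unfiltered regressors are positively correlated. The realization (24) borrows the filtered-regressor construction of immersion and invariance designs [20], and the log-determinant estimate follows [21]. Theorem 4 treats all layers of a DNN in closed loop on an unbounded state space, and the identity (26) removes the need for a correlation assumption.
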